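# Limits of the Mixing Weight in Dose–Response Estimation: A Triangle Inequality Approach

Claude

*Autonomous unpublished manuscript*

**Summary.** A parametric and a nonparametric dose–response estimate can be averaged with the weight that minimizes the exact mean integrated squared error. According to a theorem of Yuan and Yin (2011), the parametric share tends to 1 if the model is correct and to 0 otherwise. We give an elementary proof. The triangle inequality reduces the theorem to two bounds on the risk of the parametric fit, and we prove both directly. No formula for the weight, bias or covariance calculation, central limit theorem, or likelihood theory under misspecification is needed. The setting is that of Fahrmeir and Kaufmann (1985) for binary responses and bounded regressors, with a nondegenerate true curve. The nonparametric estimate is assumed to be consistent and, under a correct model, to converge more slowly than the parametric rate. An example shows that this last assumption cannot be dropped.

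**Key words:** Dose–response curve; Mean integrated squared error; Model misspecification; Triangle inequality; Weighted average.

## 1. Introduction

In a quantal bioassay, a subject given dose $x$ responds with an unknown probability $p(x)$. A probit or logit fit estimates this curve accurately if its shape is right, whereas a smoother adapts to the shape at the price of slower convergence. Yuan and Yin (2011) averaged the two fits, choosing the weight to minimize the mean integrated squared error (MISE). Their Theorem 1 states that, in the limit, all of the weight goes to the appropriate component.

Such averages have a long history. Bates and Granger (1969) derived the optimal weight for two forecasts, and Lavancier and Rochet (2016) treated general collections of estimators. Olkin and Spiegelman (1987) mixed parametric and nonparametric density estimates, and Kouassi and Singh (1997) did so for hazard functions. Nottingham and Birch (2000) considered quantal responses. Mays, Birch, and Starnes (2001) studied regression mixtures. Lee and Soleymani (2015) constructed a mixture with an oracle property from estimators with different rates. Mazo and Portier (2018) proved a zero–one limit for a likelihood-based weight in density estimation, by comparing the rates of the two components.

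The closed form of the weight in Yuan and Yin (2011) involves two mean squared errors, two biases, and a covariance. We avoid these quantities by using one fact: the best mixture is at least as close to the truth as either component. This reduces the theorem, in two lines, to showing that one risk is negligible relative to the other. Under a wrong model, we observe that every curve in the model is far from the truth, so the behavior of the maximum likelihood estimator (MLE) is irrelevant. Under a correct model, one Taylor expansion bounds the risk. Some such step is needed in a complete proof, because the weight depends on second moments, which asymptotic normality does not control.

The ingredients are classical. Trapping a root of the likelihood equation in a ball is the device of Fahrmeir and Kaufmann (1985); see also Hjort and Pollard (1993) and Chardon, Lerasle, and Mourtada (2024, Lemma 3). Measuring misspecification by the distance from the truth to the model follows Mays et al. (2001) and Burman and Chaudhuri (2011). Our contribution is a short and complete argument built from them. Yuan and Yin describe their own proof as an outline and place it in a web supplement, which we have not seen. Our comparison is therefore with the closed-form approach in their main text.

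Section 2 states and proves the theorem. Section 3 examines the assumption on the smoother, and Section 4 comments on the scope of the result. The two risk bounds are established in Appendices A and B.

## 2. Limits of the Mixing Weight

### 2.1 *Global Weight*

Let $Y_1,\ldots,Y_n$ be independent Bernoulli variables with means $p(x_i)$, at nonrandom doses $x_i\in[x_{\min},x_{\max}]$. The doses may be repeated and may depend on $n$. All integrals are over this interval, and all functions and estimates are measurable. The parametric model is

$$p(x,\theta)=G\{z(x)^T\theta\},\qquad \theta\in\mathbb R^k,$$

the usual choice being $z(x)=(1,x)^T$. The model is *correct* if $p=p(\cdot,\theta_0)$ for some $\theta_0$. It is *misspecified* if no $p(\cdot,\theta)$ equals $p$ almost everywhere.

Write $\hat p=p(\cdot,\hat\theta)$ for the maximum likelihood fit. As in Fahrmeir and Kaufmann (1985), the MLE is a root of the likelihood equation. For probit and logit models of full rank there is at most one root, and it is the global maximizer. If another link gives several roots under a correct model, their theory concerns a consistent root, and we take one nearest to $\theta_0$. In all remaining cases $\hat\theta$ may be defined arbitrarily.

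Let $\tilde p$ be the nonparametric estimate. For a random curve $f$, put $\|f\|=\{\mathrm E\int f(x)^2\,dx\}^{1/2}$, and define

$$a_n=\|\hat p-p\|,\qquad b_n=\|\tilde p-p\|.$$

The mixture and its weight are

$$p_\pi=\pi\hat p+(1-\pi)\tilde p,\qquad \hat\pi\in\arg\min_\pi\|p_\pi-p\|^2. \tag{1}$$

The minimum may be taken over $[0,1]$ or over $\mathbb R$. The second choice gives equation (3) of Yuan and Yin (2011). In either case $\hat\pi$ is nonrandom.

Yuan and Yin cite their regularity conditions without listing them. We make them explicit as follows.

* **(R1)** The regressor $z$ is bounded. The function $G$ is a continuous distribution function, twice continuously differentiable with $G'>0$ on $J=\{\eta:0<G(\eta)<1\}$.
* **(R2)** If the model is correct, $p$ is bounded away from 0 and 1, and the smallest eigenvalue $\lambda_n$ of the Fisher information at $\theta_0$ tends to infinity. If it is misspecified, the vectors $z(x)$ with $0<p(x)<1$ span $\mathbb R^k$, even after any null set of doses is removed.
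* **(R3)** We have $b_n\to0$. If the model is correct, we also have $\lambda_nb_n^2\to\infty$.

Condition (R1) and the first half of (R2) express the setting of Fahrmeir and Kaufmann for regressors with a compact range: a smooth link, an interior true parameter, and divergent information. For $z(x)=(1,x)^T$, the second half of (R2) excludes only curves that take the values 0 or 1 almost everywhere. Condition (R3) formalizes the premise of Yuan and Yin that the smoother is consistent but less efficient. It holds, for instance, at the customary orders $\lambda_n\asymp n$ and $b_n^2\asymp n^{-4/5}$.

**Theorem 1.** *Assume (R1)–(R3).*

*(i) If the model is correct, then $\hat\pi\to1$ and $\|p_{\hat\pi}-\hat p\|\to0$.*

*(ii) If the model is misspecified, then $\hat\pi\to0$ and $\|p_{\hat\pi}-\tilde p\|\to0$.*

*In each case the difference also tends to 0 in probability at every dose where $\tilde p(x)$ is bounded in probability. The convergence is uniform in $x$ if $\tilde p$ takes values in $[0,1]$.*

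*Proof.* Both $\pi=0$ and $\pi=1$ compete in (1), so $\|p_{\hat\pi}-p\|\le\min(a_n,b_n)$. Moreover,

$$p_{\hat\pi}-\hat p=(1-\hat\pi)(\tilde p-\hat p),\qquad p_{\hat\pi}-\tilde p=\hat\pi(\hat p-\tilde p). \tag{2}$$

Since $\|\hat p-\tilde p\|\ge|a_n-b_n|$, the triangle inequality gives

$$
\begin{aligned}
|1-\hat\pi|\,|a_n-b_n|&\le\|p_{\hat\pi}-\hat p\|\le2a_n,\\
|\hat\pi|\,|a_n-b_n|&\le\|p_{\hat\pi}-\tilde p\|\le2b_n.
\end{aligned}\tag{3}
$$

If the model is correct, then $a_n^2=O(1/\lambda_n)$ by Appendix A. Hence $a_n\to0$ and $a_n/b_n\to0$, and the first line of (3) gives (i). If the model is misspecified, then $a_n$ is bounded away from 0 by Appendix B. As $b_n\to0$, the second line gives (ii). The last two assertions follow from (2), because $0\le\hat p\le1$. ∎

The proof also gives rates: $1-\hat\pi=O\{(\lambda_nb_n^2)^{-1/2}\}$ in (i), and $\hat\pi=O(b_n)$ in (ii). Inequality (3) uses nothing about the model or about the dependence between the two fits. For any pair of estimates with finite risks, the weight therefore tends to 1 if $a_n/b_n\to0$, and to 0 if $b_n/a_n\to0$.

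### 2.2 *Local Weight*

Yuan and Yin also consider a weight $\hat\pi(x)$ that minimizes the mean squared error at a single dose. The derivation of (3) applies unchanged with $\{\mathrm Ef(x)^2\}^{1/2}$ in place of $\|f\|$.

Under (R1), (R2), and a correct model, Appendix A then gives $p_{\hat\pi(x)}(x)-\hat p(x)\to0$ in mean square. Under misspecification, $p_{\hat\pi(x)}(x)-\tilde p(x)\to0$ in mean square at every dose where $\tilde p(x)$ is mean-square consistent. These are the two convergence statements they make for the local estimator.

## 3. Applications

The two examples below concern (R3) and are not part of the proof. In both, the dose range is $[0,1]$, $x_i=i/n$, and $z(x)=(1,x)^T$. A correct probit or logit model then has $\lambda_n\asymp n$.

### 3.1 *Linear Smoothers*

Let $\tilde p(x)=\sum_iW_i(x)Y_i$, with nonrandom square-integrable weights. This includes kernel estimates and least squares smoothing splines with deterministic tuning. Suppose that $b_n\to0$ for every infinitely differentiable curve with values in $(0,1)$. Then the second half of (R3) holds automatically.

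To see this, let $f_1,f_2,\ldots$ be the orthonormal cosine functions on $[0,1]$, so that $f_j^2\le2$. The integrated squared bias tends to 0 at the curves $1/2$ and $1/2+f_j/4$. Hence $\sum_iW_if_j(x_i)\to f_j$ in $L^2$. For fixed $m$, the Cauchy–Schwarz inequality gives

$$m+o(1)=\sum_i\int W_i(x)\sum_{j=1}^mf_j(x_i)f_j(x)\,dx\le\Big(2mn\sum_i\int W_i^2\Big)^{1/2}.$$

As $m$ is arbitrary, $n\sum_i\int W_i^2\to\infty$. The MISE $b_n^2$ is at least the integrated variance $\sum_ip(x_i)\{1-p(x_i)\}\int W_i^2$. Thus $nb_n^2\to\infty$ whenever $p$ is bounded away from 0 and 1.

### 3.2 *A Superefficient Smoother*

For nonlinear smoothers, consistency alone is not enough. We adapt Hodges' superefficiency construction. Fix a logit curve $p_0$. Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal bins, and let $q(x)$ be the observed response rate in the bin containing $x$. Set $\tilde p=p_0$ if $\sup|q-p_0|\le n^{-1/8}$, and $\tilde p=q$ otherwise. Since $\sup|\tilde p-q|\le n^{-1/8}$, this estimate, like $q$, is consistent for every continuous curve.

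Now let $p=p_0$ and fit the logit model. The bias of $q$ is uniformly $O(n^{-1/2})$. Applying the inequality of Hoeffding (1963) in each bin gives, for some $c>0$ and all large $n$,

$$b_n^2\le\Pr(\tilde p\ne p_0)\le2\sqrt n\exp(-cn^{1/4}).$$

By Appendix A, the likelihood equation has a root with probability tending to 1, and on that event $\sum_i\hat p(x_i)=\sum_iY_i$. Both $\hat p$ and $p$ are monotone, so $\int(\hat p-p)$ then lies within $2/n$ of $n^{-1}\sum_i\{Y_i-p(x_i)\}$. The central limit theorem yields $\liminf na_n^2>0$.

Hence $b_n/a_n\to0$, and (3) gives $\hat\pi\to0$ although the model is correct. Any valid form of the theorem must therefore restrict the smoother beyond consistency.

## 4. Conclusions

The limiting behavior of the optimal weight comes from the triangle inequality and a comparison of two risks. The likelihood enters only once, to bound the parametric risk under a correct model. For nonlinear smoothers, including those with data-driven tuning, (R3) has to be checked for the method at hand.

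The theorem concerns the minimizer of the exact MISE, and we make no claim about its bootstrap approximation. That would need further assumptions. For example, with one subject per dose, resampling within doses reproduces the data. If $\tilde p$ serves as the reference curve, its estimated risk is then zero, so weight 0 minimizes the bootstrap criterion whatever the true curve is.

## Appendix A. Parametric Risk under a Correct Model

We show that, under (R1) and (R2),

$$\mathrm E\sup_x|\hat p(x)-p(x)|^2\le C/\lambda_n. \tag{A.1}$$

Here $n$ is large enough that $\lambda_n>0$, the letter $C$ denotes constants independent of $n$ and the data, and $|\cdot|$ is the Euclidean or Frobenius norm.

Put $z_i=z(x_i)$ and $\eta_i=z_i^T\theta_0$. The log-likelihood is $\ell(\theta)=\sum_il_i(z_i^T\theta)$, where $l_i=Y_i\log G+(1-Y_i)\log(1-G)$. Differentiation gives $\mathrm El_i'(\eta_i)=0$ and

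$$\mathrm E\,l_i'(\eta_i)^2=-\mathrm E\,l_i''(\eta_i)=w_i,\qquad w_i=\frac{G'(\eta_i)^2}{G(\eta_i)\{1-G(\eta_i)\}}.$$

The values $z(x)^T\theta_0$ lie in a compact subinterval of $J$, so the $w_i$ are bounded away from 0. Each $l_i''$ is one of two fixed continuous functions on $J$, and $z$ is bounded. Hence there is a fixed $\rho>0$ such that, for $|t|\le\rho$, all values $z(x)^T(\theta_0+t)$ lie in one compact subinterval of $J$ and

$$l_i''(\eta_i+z_i^Tt)\le l_i''(\eta_i)+w_i/4. \tag{A.2}$$

Let $F=\sum_iw_iz_iz_i^T$ be the Fisher information and $u_i=F^{-1/2}z_i$. Then $\sum_iw_iu_iu_i^T$ is the identity matrix, and $|u_i|^2\le C/\lambda_n$. Define

$$S=\sum_il_i'(\eta_i)u_i,\qquad M=\sum_i\{l_i''(\eta_i)+w_i\}u_iu_i^T.$$

Both are sums of independent centered terms, and $\operatorname{var}l_i''(\eta_i)\le Cw_i$. Therefore

$$\mathrm E|S|^2=\sum_iw_i|u_i|^2=k,\qquad \mathrm E|M|^2\le C\sum_iw_i|u_i|^4\le C/\lambda_n. \tag{A.3}$$

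Set $R=4|S|/\sqrt{\lambda_n}$, and suppose first that $R<\rho$ and $|M|\le1/4$. For $|t|\le\rho$ and $v=F^{1/2}t$, Taylor's formula and (A.2) give

$$\ell(\theta_0+t)-\ell(\theta_0)\le S^Tv+\tfrac12v^TMv-\tfrac38|v|^2\le|v|\big(|S|-\tfrac14|v|\big).$$

Since $|v|\ge\sqrt{\lambda_n}\,|t|$, the right side is negative when $|t|>R$. The maximum of $\ell$ over the closed ball of radius $\rho$ about $\theta_0$ is thus attained within distance $R$ of $\theta_0$. This point is interior, so it is a root of the likelihood equation. Consequently $|\hat\theta-\theta_0|\le R$.

It follows that, for every sample,

$$\min(|\hat\theta-\theta_0|,\rho)\le R+4\rho|M|,$$

the inequality being trivial if $R\ge\rho$ or $|M|>1/4$. Now $G$ is Lipschitz on compact subintervals of $J$, and two probabilities differ by at most 1. Hence

$$\sup_x|\hat p(x)-p(x)|\le C\min(|\hat\theta-\theta_0|,\rho)\le C(R+|M|).$$

Squaring, taking expectations, and using (A.3) proves (A.1). ∎

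## Appendix B. Parametric Risk under a Misspecified Model

Whatever value $\hat\theta$ takes,

$$a_n^2\ge\inf_\theta\int\{p(x,\theta)-p(x)\}^2\,dx.$$

Suppose that the infimum is 0. After passing to a subsequence of a minimizing sequence, we have $p(\cdot,\theta_m)\to p$ almost everywhere. By (R2), there are doses $\xi_1,\ldots,\xi_k$ at which this convergence holds, $0<p(\xi_j)<1$, and the $z(\xi_j)$ are linearly independent.

As $G^{-1}$ is continuous on $(0,1)$, each sequence $z(\xi_j)^T\theta_m$ converges. Hence $\theta_m$ converges to some $\theta\in\mathbb R^k$. Continuity of $G$ gives $p=p(\cdot,\theta)$ almost everywhere, contrary to misspecification. The infimum is therefore positive, and it does not depend on $n$. ∎
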